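\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\conv}{\operatorname{conv}}

\begin{document}

\title{\textbf{On Cloning and Team Stability}\\[4pt]
\large In Local Classes of Markets, Two Clones Suffice\\ Whenever Any Fixed Number Does}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the roommate problem with transfers, duplicating every individual restores a stable outcome. We determine how far this remedy extends when individuals with quasilinear preferences may sign several indivisible contracts, each with any number of parties, and stability means competitive equilibrium. Call a class of markets local if it is closed under reassembling copies of its individuals and contracts, with arbitrary surpluses. In every local class, either two clones always suffice, or the number needed can be exponential in the size of the market. An explicit condition on demand separates the two cases. When two clones suffice, they also do so with imperfect transfers.
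\end{abstract}

\section{Introduction}

Few people put their human capital to work alone. They take partners, join teams, and hire others whose skills complement their own. These commitments are indivisible, and a market for them may have no stable outcome. The difficulty disappears with a continuum of agents, where everyone has infinitely many perfect substitutes. But skilled individuals have few substitutes, and one would like to know how many are needed.

Chiappori, Galichon and Salani\'e \cite{CGS} gave the answer for two-person partnerships with transferable utility. Two copies of each individual are enough, whatever the number of types and the surplus. They conjectured that cloning would also apply to larger teams, and they asked whether it helps without transfers.

One might expect their result to be the first step of a hierarchy. Marriage markets need one copy of each individual and roommate markets need two. Richer organizations would then need three, four or six. Is there such a hierarchy?

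Our first conclusion is that there is none. We let individuals with quasilinear preferences sign several contracts, each with any number of parties. Valuations are arbitrary, provided that any single commitment is feasible and commitments can be dropped. An outcome is stable if it is supported by competitive wages, as in \cite{CGS}. We consider \emph{local} classes of markets. Such a class may restrict preferences, and who may contract with whom in which capacity. It does not restrict the surpluses, or the size and overall shape of the network. We prove that \emph{if some fixed number of clones restores stability throughout a local class, then two do}. Otherwise the class contains markets that need exponentially many clones.

Our second conclusion is an exact description of the boundary. It involves two patterns of demand. In a \emph{knot}, three decisions move together. In a \emph{fork}, an individual picks one option out of three. Cloning fails in a local class exactly when some market contains a knot and a fork that can act on each other repeatedly, in a sense defined below. When any two individuals may contract, this leaves exactly two maximal domains of preferences on which cloning works. When contracts may have three parties, it leaves one.

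The positive results extend to imperfectly transferable utility. Without transfers they give outcomes that no single new contract can block.

\paragraph{Existing literature}
Much is known about existence without cloning. Sufficient conditions include substitutability and its variants \cite{KC,SY,HKNOW} and complementarity \cite{RY}. Domains for existence in exchange economies are described by unimodularity \cite{DKM,BK} and bundle consistency \cite{JT}. At the other extreme, a continuum of agents restores existence \cite{AWW}. So does a finite replication whose order depends on the types and the feasible coalitions \cite{KW}. Nguyen and Vohra \cite{NV} allow limited complementarities and clear markets approximately. We ask for exact clearing, with one number of clones for a whole class of markets.

Doubling is tied to the half-integrality of fractional matchings \cite{Bal}. Half-integral stable solutions are also known for pairs with no or imperfect transfers \cite{Tan,AT} and for substitutable, size-monotone choice functions \cite{Fle,Kar}. Our two basic rounding arguments (Lemma \ref{pure}) are variants of classical ones for delta-matroids \cite{BC} and for systems with two variables per inequality \cite{HMNT}. Double covers play a similar role in binary graphical models \cite{RT}. On the negative side, triples are known to generate arbitrary denominators \cite{CFGG}, and building linear equations from copying and addition is a standard device \cite{PW}. The role of three-way copying recalls Feder's work on constraint satisfaction \cite{Fed}. We also borrow an ordering argument from the theory of 2-satisfiability \cite{APT}.

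We are not aware of earlier results showing that doubling exhausts what uniform replication can do, or characterizing the classes in which it works.

\section{Two Simple Examples}

Both examples use a standard fact (Lemma \ref{welfare}). A stable outcome exists if and only if nothing would be gained by making individuals divisible.

\subsection{When Doubling Works}

\begin{example}
There are two workers and two firms. Firm 1 produces 3 with both workers and nothing otherwise. Firm 2 produces 2 with either worker and has no use for a second one. The best assignment yields 3. With divisibility, firm 1 could employ both workers half of the time, and firm 2 could always employ one of them. This yields $3.5$, so no outcome is stable.

Now double the market and set all salaries at $1.5$. One copy of firm 1 hires a worker of each type, and the other stays idle. Each copy of firm 2 hires one worker. This outcome is stable.
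\end{example}

Doubling thus reconciles firms that disagree on whether two workers are complements or substitutes.

\subsection{When No Fixed Number Works}

\begin{example}\label{chain}
There are $3m$ individuals $a_h,b_h,c_h$, for $h=1,\dots,m$. Each can join at most one team, and a team produces one unit per member. The possible teams are $\{a_h,c_h\}$, $\{b_h,c_h\}$ and $T_h=\{a_h,b_h,a_{h+1}\}$, except that $T_m=\{a_m,b_m\}$.

Let $t_h$ be the intensity of $T_h$. If $b_h$ and $c_h$ are fully employed, then $\{b_h,c_h\}$ has intensity $1-t_h$ and $\{a_h,c_h\}$ has intensity $t_h$. Full employment of $a_h$ then reads
\begin{equation}\label{halve}
2t_h+t_{h-1}=1,\qquad t_0=0.
\end{equation}
The solution is $1/2,\,1/4,\,3/8,\,5/16,\dots$, and $t_m$ has denominator $2^m$ in lowest terms. A stable outcome must employ everybody. With $r$ copies of each individual, one therefore exists only if $2^m$ divides $r$.
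\end{example}

Two operations drive this example. A three-person team copies a quantity, and an individual with three options adds quantities. Together they divide by two, and the division can be repeated. We shall show that whenever doubling fails in a market, equation (\ref{halve}) can be built from its parts.

\section{The Formal Setting}

\subsection{Markets and Stability}

A \emph{market} has a finite set of types $\mathcal X$. Each type $x$ has its own finite set $I_x$ of \emph{positions}. The set of all positions is partitioned into \emph{contracts}, each with at least two positions. Contract $e$ is signed by filling each of its positions once, and it then yields a surplus $\Phi_e\in\mathbb R$. Two positions of a contract may belong to the same type, so that clones can work together.

An individual of type $x$ takes a \emph{bundle} $s\in\{0,1\}^{I_x}$. Her utility is $v_x(s)+w\cdot s$, where $w_i$ is the wage of position $i$. Wages may be negative, as they typically are for an employer. The \emph{valuation} $v_x$ is real on feasible bundles and equals $-\infty$ on the others. We maintain the following assumption throughout.

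\begin{assumption}\label{ass}
For every type, $v_x(0)=0$, each single position is feasible, and every subset of a feasible bundle is feasible.
\end{assumption}

The \emph{demand set} at wages $w$ is
\[
D_x(w)=\operatorname*{arg\,max}_s\,\{v_x(s)+w\cdot s\}.
\]
Let there be $n_x$ individuals of type $x$. A \emph{stable outcome} consists of wages and a bundle for each individual, such that
\begin{itemize}
\item $\sum_{i\in e}w_i=\Phi_e$ for every contract $e$;
\item every individual of type $x$ holds a bundle in $D_x(w)$;
\item all positions of a contract are filled the same number of times.
\end{itemize}
This is competitive equilibrium with personalized prices, as in \cite{HK}. The roommate problem is the case in which contracts have two positions and each individual can hold only one position. The definition then agrees with that of \cite{CGS}.

The \emph{$r$-fold clone} of a market has $n_x=r$ for all $x$. Its \emph{double} is the case $r=2$.

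\subsection{Local Classes}

A \emph{restriction} of a valuation is obtained by making some positions unavailable. A market $M'$ is \emph{built from the parts of} $M$ if two conditions hold.
\begin{itemize}
\item Each type of $M'$ is a copy of a type of $M$, with the same valuation or a restriction of it.
\item Each contract of $M'$ consists of one copy of each position of some contract of $M$.
\end{itemize}
A part can be copied any number of times, and the surpluses of $M'$ are arbitrary.

A class of markets is \emph{local} if it contains every market built from the parts of one of its members. Marriage markets form a local class. So do roommate markets, markets for teams of at most $k$ members, and trading networks whose valuations are restrictions of those in a given list.

The \emph{cloning number} of a class is the least $r$ such that the $r$-fold clone of every market in it has a stable outcome. It is infinite if there is no such $r$.

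\subsection{Knots, Forks and Sectors}

Represent a market as a graph. Its \emph{nodes} are the types and the contracts, and each position is a link between its type and its contract. A contract node is given three ``demand sets'': $\{\mathbf 0,\mathbf 1\}$, $\{\mathbf 0\}$ and $\{\mathbf 1\}$. They express that its positions are filled together or not at all.

To \emph{switch} a coordinate is to replace $s_i$ with $1-s_i$. Consider distinct positions at one node, and project the demand sets of that node on these coordinates.
\begin{itemize}
\item Two positions \emph{interact positively} if some projection is $\{00,11\}$. They \emph{interact negatively} if some projection is $\{01,10\}$. They may do both.
\item Three positions form a \emph{knot} if some projection is $\{000,111\}$, up to switching.
\item Three positions form a \emph{fork} if some projection is $\{100,010,001\}$, up to switching.
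\end{itemize}
Any three positions of a contract form a knot. Any three jobs form a fork for a worker who can hold only one.

Interactions carry a disturbance through the market. Each position can be traveled in two directions, and we write $\bar\alpha$ for the reverse of a directed position $\alpha$. Let $\Gamma$ be the digraph whose vertices are the directed positions. It has an arc $\alpha\to\beta$ when $\alpha$ enters a node, $\beta$ leaves that node, and the two positions interact there. Thus $\alpha\to\beta$ if and only if $\bar\beta\to\bar\alpha$.

By this symmetry, a strongly connected component that contains both directions of one position contains both directions of all its positions. We call the set of these positions a \emph{sector}. Sectors are disjoint, and some positions may lie in none. A sector is \emph{mixed} if it contains the three positions of a knot and the three positions of a fork. None of these notions depends on $\Phi$.

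\subsection{The Reach of Cloning}

\begin{theorem}\label{main}
Let $M$ be a market satisfying Assumption \ref{ass}.

(i) If $M$ has no mixed sector, its double has a stable outcome.

(ii) If $M$ has a mixed sector, there is a constant $c$ with the following property. For every $m\ge1$, some market $M_m$ built from the parts of $M$ has at most $cm$ types, and its $r$-fold clone has a stable outcome if and only if $2^m$ divides $r$.
\end{theorem}

\begin{proof}
In Appendices \ref{pfi} and \ref{pfii}.
\end{proof}

Applying this to each market of a class gives our main conclusion.

\begin{theorem}\label{law}
Under Assumption \ref{ass}, the cloning number of a local class is $1$, $2$ or $\infty$. It is infinite if and only if some market in the class has a mixed sector.
\end{theorem}

The criterion becomes simpler when there are few restrictions on who may contract with whom. Call a valuation \emph{pairwise} if, whenever exactly two bundles are demanded, they differ in at most two positions. This is the case $\Delta=2$ of the condition in \cite{NV}. It covers gross substitutes and the valuations of \cite{SY}.

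Call a valuation \emph{switched supermodular} if, after some coordinates are switched,
\[
v(s\wedge s')+v(s\vee s')\ge v(s)+v(s')\qquad\text{for all }s,s'.
\]
Such an individual divides her positions into two groups. They are complements within a group and substitutes across groups. Different individuals need not agree on the division.

\begin{theorem}\label{domains}
Let $\mathcal V$ be any set of valuations that satisfy Assumption \ref{ass}, closed under restriction. In each class below, doubling always yields a stable outcome if the stated condition holds. Otherwise the cloning number is infinite.

(i) All markets with valuations in $\mathcal V$ and two-position contracts. The condition is that all members of $\mathcal V$ are pairwise, or that all are switched supermodular.

(ii) All markets with valuations in $\mathcal V$ and contracts of at most $k$ positions, for a given $k\ge3$. The condition is that all members of $\mathcal V$ are switched supermodular.

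(iii) All job markets, in which each contract joins a firm with a valuation in $\mathcal V$ to a worker who can hold one job. The condition is that all members of $\mathcal V$ are pairwise.
\end{theorem}

\begin{proof}
In Appendix \ref{pfdom}.
\end{proof}

Part (ii) settles the conjecture of \cite{CGS} on larger teams, if it is read as asking for a fixed number of clones. On switched supermodular domains two clones suffice for teams of every size. On any other domain no fixed number suffices, even for teams of three.

\section{Cloning in Large Numbers}

Theorem \ref{main} clones all types equally. On the two domains of Theorem \ref{domains}, only parity matters.

\begin{proposition}\label{even}
Under Assumption \ref{ass}, suppose that all valuations are switched supermodular, or that all are pairwise and all contracts have two positions. If every $n_x$ is even, there is a stable outcome. For any population, removing at most one individual of each type therefore restores stability.
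\end{proposition}

\begin{proof}
In Appendix \ref{pfeven}.
\end{proof}

The negative result does not depend on requiring competitive wages. Let the worth of a coalition be the largest sum of valuations and contract surpluses that its members can obtain on their own. Stable outcomes are in the core of this game.

\begin{proposition}\label{core}
Under Assumption \ref{ass}, suppose that $M$ has a mixed sector. For every $r\ge3$, some market built from the parts of $M$ has an $r$-fold clone with an empty core.
\end{proposition}

\begin{proof}
In Appendix \ref{pfcore}.
\end{proof}

Hence, if some fixed $r\ge3$ guarantees a nonempty core throughout a local class, doubling guarantees a competitive equilibrium.

\section{The Problem with Imperfect Transfers}

Now let the wages of contract $e$ be limited to a set $W_e\subset\mathbb R^e$.

\begin{assumption}\label{itu}
Each $W_e$ is nonempty, closed, and closed under lowering wages. For every $C$, the set $\{w\in W_e:\min_i w_i\ge -C\}$ is bounded.
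\end{assumption}

In the definition of a stable outcome, the wages of $e$ must now lie on the boundary of $W_e$. Transferable utility is the case $W_e=\{w:\sum_i w_i\le\Phi_e\}$.

\begin{theorem}\label{frictions}
Under Assumptions \ref{ass} and \ref{itu}, Theorem \ref{main}(i) and Proposition \ref{even} remain true. In particular, if a local class has a finite cloning number under transferable utility, the double of each of its markets has a stable outcome for all such sets $W_e$.
\end{theorem}

\begin{proof}
In Appendix \ref{pfitu}.
\end{proof}

Finally, suppose that there are no transfers, so that bundles are ranked by $v_x$ alone. A contract \emph{blocks} if distinct individuals, one for each of its positions, all strictly gain by signing it while possibly dropping other positions.

\begin{corollary}\label{ntu}
Take a market and a population as in Theorem \ref{main}(i) or Proposition \ref{even}. Without transfers, contracts can be signed so that nobody gains by dropping positions and no contract blocks.
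\end{corollary}

For roommates this is the usual ordinal notion of stability, and the result can also be read from Tan's stable partitions \cite{Tan}. The corollary extends it to markets with complementarities and larger teams.

\section{Conclusion}

The doubling argument for roommates seems to depend on the fact that a match has two members. Our results show that the number two is more general than that. In any local class, if one perfect substitute per individual does not guarantee stability, then no fixed number does. Team size and complementarity do not decide the matter separately. What decides it is whether three-way commitments and three-way choices feed back on each other.

The results concern exact stability and guarantees over whole classes. A particular market with a mixed sector may well be stable, and approximate stability may need few clones. Locality is essential: a single market from Example \ref{chain} has cloning number $2^m$. We have treated unequal populations only on the two domains of Proposition \ref{even}, and without transfers we have considered only deviations to one new contract.

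\appendix
\section{Appendix: Proofs}

Let $D\subset\{0,1\}^I$ be nonempty. A \emph{face} of $D$ is the set of maximizers on $D$ of a linear function. An \emph{edge} is a face with two points, and it \emph{changes} the coordinates in which they differ. Every point of $D$ is a vertex of $\conv D$, so these correspond to the faces and edges of that polytope. We write $D|J$ for the projection on the coordinates in $J$. Knots and forks of $D$ are defined through the projections of its faces.

We use three standard facts. A face of a demand set is a demand set, as one sees by perturbing the wages. A face of a projection is the projection of a face. The edges of a polytope connect its vertices. By the last fact, $D$ has a knot if and only if some edge changes at least three coordinates. So a valuation is pairwise if and only if it has no knot.

A \emph{network} is a finite graph without loops, possibly with parallel links. Each node $\nu$ carries a nonempty set $D_\nu$ of $0$--$1$ vectors indexed by its links. A \emph{fractional solution} is a vector $q$ on the links whose restriction $q|\nu$ lies in $\conv D_\nu$ for every $\nu$. An \emph{$r$-solution} is a vector $y$ such that each $y|\nu$ is a sum of $r$ points of $D_\nu$.

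Given wages $w$, the graph of a market becomes a network, with the sets $D_x(w)$ at types and $\{\mathbf 0,\mathbf 1\}$ at contracts. If $w$ satisfies the condition on wages, its $r$-solutions describe the stable outcomes of the $r$-fold clone with these wages.

A \emph{fractional equilibrium} for a population $n$ consists of wages that satisfy the condition on wages, and vectors $z_x\in n_x\conv D_x(w)$ whose coordinates are equal within each contract. The first two lemmas are of a standard kind; compare \cite{BM,AWW,BEJKT}.

\begin{lemma}\label{exist}
Under Assumptions \ref{ass} and \ref{itu}, every population has a fractional equilibrium.
\end{lemma}

\begin{proof}
By Assumption \ref{ass}, there is a $C$ such that a position with a wage below $-C$ is never demanded. Fix a large number $L$. For $\tau$ in the unit simplex of $\mathbb R^e$, set $w_i(\tau)=\lambda-L\tau_i$, where $\lambda$ is the largest number for which this vector is in $W_e$. By Assumption \ref{itu}, $w(\tau)$ is well defined, continuous, and on the boundary of $W_e$.

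Kakutani's theorem gives $(\tau,z)$ such that $z_x\in n_x\conv D_x(w(\tau))$ for all $x$, and in each contract $\tau$ is supported on the positions with the largest $z_i$. Fix a contract. If all its $\tau_i$ are positive, its $z_i$ are equal. Otherwise take $i$ with $\tau_i=0$ and $j$ with $\tau_j$ largest. Then $w_j$ is the lowest wage, and $w_i-w_j\ge L/|e|$. For $L$ large, Assumption \ref{itu} forces $w_j<-C$, so $z_j=0$. Since $\tau_j>0$, all the $z_i$ of this contract are zero.
\end{proof}

\begin{lemma}\label{welfare}
Under transferable utility, let $w$ be the wages of a fractional equilibrium with one individual per type, and let $\mathcal W$ be its total surplus. The surplus of the $r$-fold clone is at most $r\mathcal W$. The following are equivalent: the clone has a stable outcome; it can attain $r\mathcal W$; the network at $w$ has an $r$-solution.
\end{lemma}

\begin{proof}
Consider lotteries over bundles, one per type, whose means are equal within each contract. For any wages $w'$ that add up to $\Phi_e$ in each contract, their total surplus is
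\[
\sum_x \mathbb E\,[v_x(s)+w'\cdot s]\ \le\ \sum_x\max_s\,[v_x(s)+w'\cdot s].
\]
Equality holds if and only if all bundles used are demanded at $w'$. So every fractional equilibrium maximizes surplus, and every maximizer uses only bundles demanded at $w$. Apply this to the empirical distributions of bundles in the $r$-fold clone.
\end{proof}

The next lemma will let us solve different sectors separately.

\begin{lemma}\label{indep}
Let $D\subset\{0,1\}^I$ be nonempty, and let $G_1,\dots,G_k$ be disjoint subsets of $I$. Suppose that no edge of $D$ changes coordinates in two different $G_j$. Then there is a map $\sigma:\prod_j D|G_j\to D$ such that $\sigma(a)$ agrees with $a_j$ on each $G_j$, and each coordinate of $\sigma(a)$ depends on at most one of $a_1,\dots,a_k$.
\end{lemma}

\begin{proof}
Let $H(p)=\max_{s\in D}p\cdot s$. Suppose that every edge of $D$ is orthogonal to $u$ or to $u'$. For almost every $p$, the maximizer is unique along the segment from $p$ to $p+u'$, except at finitely many interior points. At these points it jumps along an edge that is not orthogonal to $u'$. Such a jump leaves $u\cdot s$ unchanged. The Lipschitz function $p\mapsto H(p+u')-H(p)$ therefore has derivative zero in direction $u$ almost everywhere, and so it is constant in that direction. By induction, for vectors $u_j$ supported on $G_j$ and for all $p$,
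\begin{equation}\label{add}
H\Big(p+\sum_j u_j\Big)-H(p)=\sum_j\big[H(p+u_j)-H(p)\big].
\end{equation}

Given $a_j\in D|G_j$, let $u_j$ equal $L(2a_j-\mathbf 1)$ on $G_j$, with $L>0$. At $p=0$, (\ref{add}) shows that a maximizer of $\sum_j u_j$ maximizes each $u_j$. So some point of $D$ agrees with all the $a_j$.

Now fix a $p$ that takes distinct values on the points of $D$, and take $L$ large. Then $p$, $p+u_j$ and $p+\sum_j u_j$ have unique maximizers, which we call $\sigma_0$, $\sigma_j(a_j)$ and $\sigma(a)$. The last agrees with all the $a_j$. Differentiating (\ref{add}) in $p$ gives
\[
\sigma(a)=\sigma_0+\sum_j\big(\sigma_j(a_j)-\sigma_0\big).
\]
A coordinate that depended on two arguments would take two values at least $2$ apart, which is impossible.
\end{proof}

We now describe what the absence of forks means.

\begin{lemma}\label{nofork}
Let $v:\{0,1\}^I\to\mathbb R\cup\{-\infty\}$ be finite somewhere. Then $v$ has no fork if and only if it is switched supermodular.
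\end{lemma}

\begin{proof}
The demand sets of a supermodular function are sublattices, and so are their projections. The top and bottom of a sublattice differ in all its nonconstant coordinates. No switching of $\{100,010,001\}$ contains such a pair. This proves one direction. For the other, suppose that $v$ has no fork, and let $o=(1/2,\dots,1/2)$.

Call a set \emph{split} if its affine hull is defined by equations of the forms $z_i=0$, $z_i=1$, $z_i=z_j$ and $z_i=1-z_j$. Its nonconstant coordinates then fall into blocks, one for each dimension, that vary independently in the affine hull. If no coordinate is constant, the affine hull contains $o$.

\emph{Step 1: every demand set is split.} The projections of demand sets form a family closed under faces and projections. Suppose that a member $R$ is not split. Choose it with the fewest coordinates, say $k$, and then with the fewest points.

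The affine equations satisfied by $R$ are spanned by those of minimal support. Such an equation with at most two variables has one of the four forms above. So one of them has at least three variables, and the projection on these variables is not split. By minimality, this equation involves all $k\ge3$ coordinates, and $R$ has dimension $k-1$.

Each facet of $R$ is split, with $k-2$ blocks. No block is a singleton, because every coordinate appears in the equation. Hence $2(k-2)\le k$. If $k=4$, no facet has a constant coordinate, so the affine hulls of all facets contain $o$. This is impossible for a bounded polytope of positive dimension. If $k=3$, then $R$ is a polygon, and each of its sides changes exactly two coordinates. Its points thus have the same parity. The four points of a given parity are affinely independent, so $R$ consists of three of them. It is then a switching of $\{100,010,001\}$, a contradiction.

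\emph{Step 2: one switching serves all demand sets.} Discard the coordinates that are constant on the set where $v$ is finite. If none remains, there is nothing to prove. The convex hulls of demand sets, or \emph{cells}, form a polyhedral subdivision of the convex hull of that set.

A maximal cell $P$ has no constant coordinate, so its affine hull contains $o$. By Step 1, each facet of $P$ is cut out by some $z_i\ge0$ or $z_i\le1$, or has $o$ in its affine hull. So $o$ satisfies all facet inequalities, and $o\in P$.

Let $P_0$ be the smallest cell containing $o$. It is a face of every maximal cell, and $o$ is in its relative interior. No facet of $P_0$ has $o$ in its affine hull. Hence $P_0$ is the intersection of its affine hull with the cube. Being split without constant coordinates, it contains two opposite vertices of the cube. Switch so that they are $\mathbf 0$ and $\mathbf 1$.

Take a face of a maximal cell $P$, possibly $P$ itself, whose affine hull contains $o$. This face contains $o$, and hence $P_0$, $\mathbf 0$ and $\mathbf 1$. So its affine hull is defined by equations $z_i=z_j$ alone. It follows that $P$ is defined by $\mathbf 0\le z\le\mathbf 1$ and inequalities of the form $z_i\le z_j$.

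\emph{Step 3: supermodularity.} Let $v(s)$ and $v(s')$ be finite, and let $P$ be a maximal cell containing $(s+s')/2$. Rounding this point down gives $s\wedge s'$, and rounding it up gives $s\vee s'$. Rounding preserves the inequalities that define $P$, so both bundles are demanded at the wages of $P$. Their sum is $s+s'$. Hence $v(s\wedge s')+v(s\vee s')\ge v(s)+v(s')$.
\end{proof}

\begin{lemma}\label{pure}
Suppose that a network has a fractional solution. If none of its sets has a fork, or none has a knot, then it has a $2$-solution.
\end{lemma}

\begin{proof}
Let $q$ be a vertex of the polytope of fractional solutions. Let $F_\nu$ be the smallest face of $D_\nu$ whose convex hull contains $q|\nu$. The nonconstant coordinates of $F_\nu$ are exactly its links on which $q$ is fractional. It is enough to find two points in each $F_\nu$ that differ in all these coordinates. The vector equal to $1$ on fractional links and to $2q$ elsewhere is then a $2$-solution.

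Suppose that there are no forks. Apply Lemma \ref{nofork} to the function equal to $0$ on $F_\nu$ and to $-\infty$ elsewhere. After switching, $F_\nu$ is a sublattice, and we take its top and bottom.

Suppose that there are no knots, so that each edge changes at most two coordinates. Join two nonconstant coordinates of $F_\nu$ when an edge changes both, and call the connected components blocks. The edge directions in a block $B$ span either $\mathbb R^B$ or a hyperplane $\sum_{i\in B}\pm z_i=0$. The second case requires $|B|\ge2$.

Collect these equations over all nodes. A nonzero solution would let us move $q$ in two opposite directions, because each $q|\nu$ is in the relative interior of $\conv F_\nu$. Since $q$ is a vertex, there are at least as many equations as fractional links. But each equation has at least two variables, and each link appears in at most two equations. So each link appears in exactly two equations, and each equation has exactly two variables.

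Every block is therefore a pair, on which $F_\nu$ projects to $\{00,11\}$ or $\{01,10\}$. By Lemma \ref{indep}, the values on these pairs can be chosen independently. This gives the two points.
\end{proof}

\subsection{Proof of Theorem \ref{main}(i)}\label{pfi}

By Lemma \ref{exist}, it suffices to prove the following: if $M$ has no mixed sector and the network at some wages has a fractional solution $q$, then that network has a $2$-solution.

Replace each $D_\nu$ with the smallest face $F_\nu$ whose convex hull contains $q|\nu$. A link on which $q$ is an integer is now constant at both ends. Give it the value $2q_i$ and delete it. Every remaining coordinate takes both values on $F_\nu$.

\emph{Step 1: the sectors.} For a sector $K$, consider the network formed by its remaining links, with the projections of the $F_\nu$ on these links. The restriction of $q$ is a fractional solution. A knot or fork of this network is a knot or fork of $M$ within $K$. Since $K$ is not mixed, Lemma \ref{pure} gives a $2$-solution. This defines $y$ on $K$. At each node, fix two points $a^1_{\nu,K},a^2_{\nu,K}$ of the projection that add up to these values.

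\emph{Step 2: orienting the other links.} As in \cite{APT}, give distinct ranks $\rho$ to the strongly connected components of $\Gamma$, so that $\alpha\to\beta$ implies $\rho(\alpha)\le\rho(\beta)$. If a link is in no sector, its two directions have different ranks. Orient it in the direction of higher rank. Call it an \emph{input} of the node it enters and an \emph{output} of the node it leaves.

Suppose that an edge of $F_\nu$ changes two links, neither of which is an output of $\nu$. Let $\alpha$ and $\beta$ be their directions toward $\nu$. The links interact, so $\alpha\to\bar\beta$ and $\beta\to\bar\alpha$. Therefore
\[
\rho(\alpha)\le\rho(\bar\beta)\le\rho(\beta)\le\rho(\bar\alpha)\le\rho(\alpha).
\]
All four ranks are equal, so the two links lie in the same sector.

At each node, form one group from its links in each sector, and one singleton group from each input. We have just shown that no edge changes two groups. Let $\sigma_\nu$ be the map given by Lemma \ref{indep}.

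\emph{Step 3: values on the other links.} Each link $j$ outside the sectors is an output of exactly one node $\nu$. We impose one equation on $y_j$, according to the form of coordinate $j$ of $\sigma_\nu$.
\begin{itemize}
\item If it is a constant $b$, the equation is $y_j=2b$.
\item If it is a nonconstant function $f$ of the group of a sector $K$, the equation is $y_j=f(a^1_{\nu,K})+f(a^2_{\nu,K})$.
\item Otherwise it equals $z_i$ or $1-z_i$ for an input $i$. The equation is $y_j=y_i$ or $y_j=2-y_i$ accordingly.
\end{itemize}
Each equation refers to at most one link. Start from $j$ and follow these references. If they end at an equation of the first two kinds, they determine $y_j\in\{0,1,2\}$. If they never end, set $y_j=1$. All equations then hold.

\emph{Step 4: the two clones.} At each node $\nu$, write $y_i=z_i^1+z_i^2$ with $z_i^1,z_i^2\in\{0,1\}$ for each input $i$. For $h=1,2$, evaluate $\sigma_\nu$ at the points $a^h_{\nu,K}$ and the values $z_i^h$. This gives two points of $F_\nu$. Their sum agrees with $y$ on sector links and inputs by construction, and on outputs by Step 3. So $y$ is a $2$-solution. \qed

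\subsection{Proof of Theorem \ref{main}(ii)}\label{pfii}

Let a sector $K$ contain a knot at node $A$ and a fork at node $B$. All walks below are walks in $\Gamma$ within $K$. Each step uses a positive or a negative interaction, and the \emph{sign} of a walk is the product of these signs. A walk from $\alpha$ to $\beta$ can be reversed into a walk from $\bar\beta$ to $\bar\alpha$ with the same sign.

\emph{Step 1: walks of both signs.} Fix a directed position $\gamma$ and a walk $U$ from $\gamma$ to $\bar\gamma$. Let $\kappa$ be its sign. From any $\alpha$ there is a walk to $\bar\alpha$ of sign $\kappa$: go to $\gamma$, follow $U$, and reverse the first part.

Take the three positions of a knot or a fork. Leave the node by the first, and come back through it by a walk of sign $\kappa$. Do the same with the second and then the third, and pass to the first again. This closed walk has sign $\kappa^3$ times the product of three interaction signs at the node.

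For $\{000,111\}$ the three interactions are positive. For $\{100,010,001\}$ the three sides give negative interactions. Switching a coordinate changes two of the three signs. So we obtain a closed walk of sign $\kappa^3$ at $A$, and one of sign $-\kappa^3$ at $B$. One of them is negative. By strong connectivity, any two directed positions of $K$ are joined by walks of both signs.

\emph{Step 2: wires.} Take a walk that leaves $A$ by a position of the knot and enters $B$ by a position of the fork. Make a fresh copy of each intermediate node, once for each visit, and link the copies in a path. Give each copy a demand set that exhibits the interaction used at that step. We call this path a \emph{wire}. If a fractional solution has value $t$ on its first link, the value on its last link is $t$ or $1-t$, according to the sign.

Fix demand sets of $A$ and $B$ that exhibit the knot and the fork. Measure their three coordinates after the switchings that give $\{000,111\}$ and $\{100,010,001\}$. By Step 1, any coordinate of the knot can be equated to any coordinate of the fork by a wire. Fix one walk for each of the nine pairs.

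\emph{Step 3: the chain.} Take copies $A_1,\dots,A_m$ and $B_1,\dots,B_m$ with these demand sets. At $B_1$, use instead the face on which the third coordinate is zero. Wire the first two coordinates of $A_h$ to the first two of $B_h$. For $h\ge2$, wire the third coordinate of $A_{h-1}$ to the third of $B_h$.

In a fractional solution, the three coordinates of $A_h$ have a common value $t_h$, and those of $B_h$ add up to one. This is exactly (\ref{halve}). By induction, $t_h$ lies in $(0,1)$ and is an odd multiple of $2^{-h}$.

\emph{Step 4: the market.} Some positions of the copied nodes are still unlinked. For each such position at a copy of a type, add a fresh copy of its contract. Then, for each unlinked position $i$ at any copy of a contract, add a fresh copy of its type, restricted to $i$. Give this new type the wage that makes it indifferent about holding $i$. This is possible by Assumption \ref{ass}.

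Give every other copy of a type wages at which its demand set is the one chosen above. Let each $\Phi_e$ be the sum of the wages in $e$. The resulting market $M_m$ is built from the parts of $M$. It has at most $cm$ types, with $c$ independent of $m$.

Suppose that $2^m$ divides $r$. At each node of the chain, including those on wires, choose $r$ points of its set whose projections have the frequencies prescribed by the $t_h$. The nodes added in Step 4 accept any resulting totals. This gives an $r$-solution. In particular, the chosen wages are those of a fractional equilibrium.

Conversely, an $r$-solution divided by $r$ is a fractional solution. So $rt_m$ is an integer, and $2^m$ divides $r$. Lemma \ref{welfare} completes the proof. \qed

\subsection{Proof of Theorem \ref{domains}}\label{pfdom}

All three classes are local. Contracts have no forks, and two-position contracts have no knots. A worker who can hold one job has no knot. By Lemma \ref{nofork}, each stated condition thus rules out all knots or all forks. Theorem \ref{main}(i) then applies.

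If the condition fails, there are a node $A$ with a knot and a node $B$ with a fork. In (i), both are types with valuations in $\mathcal V$. In (ii), $A$ is a three-position contract. In (iii), $A$ is a firm and $B$ is a worker with three possible jobs.

Take three copies of each, and join them as the complete bipartite graph $K_{3,3}$, using the positions of the knot and the fork. In (i) and (iii), each connection passes through a two-position contract. Put each remaining position in a two-position contract with a new type that has only one position. In (iii) this new type is a worker. The resulting market is in the class.

Any two of the three positions at a copy of $A$ or $B$ interact. In $K_{3,3}$, every directed edge can be reached from every other by a walk that never immediately backtracks. So all these positions lie in one sector, which is mixed. Apply Theorem \ref{main}(ii). \qed

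\subsection{Proof of Proposition \ref{even}}\label{pfeven}

Write $n_x=2m_x$, and take a fractional equilibrium $(w,z)$ for the population $(m_x)$.

In the pairwise case, form a network with $m_x$ nodes for each type $x$, each carrying $D_x(w)$. For a contract $\{i,j\}$, add one node linked to all copies of $i$ and $j$. Its set consists of the vectors that fill equally many copies of $i$ and of $j$. After switching the copies of $j$, this is the set of all $0$--$1$ vectors with a given sum. Its edges change two coordinates, and its convex hull is the corresponding slice of the cube. So the network has no knot, and dividing $z_x$ equally among the nodes of type $x$ gives a fractional solution. Lemma \ref{pure} gives two demanded bundles at each of these nodes, with all contracts balanced.

In the switched supermodular case, set $y_i=\lfloor z_i\rfloor+\lceil z_i\rceil$. These numbers are equal within each contract. It remains to write $y|I_x$ as a sum of $2m_x$ demanded bundles, and we may assume $m_x>0$. Switching replaces $z_i$ with $m_x-z_i$ and $y_i$ with $2m_x-y_i$. So we may also assume that $D_x(w)$ is a sublattice.

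Among lotteries on $D_x(w)$ with mean $z_x/m_x$, take one that maximizes the expected squared size of the bundle. Its support is a chain, since two incomparable bundles could be replaced with their meet and join. The sets $\{i\in I_x:z_i\ge h\}$ and $\{i\in I_x:z_i>h-1\}$, for $h=1,\dots,m_x$, therefore belong to this chain. Their indicator vectors add up to $y|I_x$. \qed

\subsection{Proof of Proposition \ref{core}}\label{pfcore}

Say that a market has period $d$ if its $r$-fold clone has a stable outcome exactly when $d$ divides $r$. The market $M_m$ has period $2^m$. The same construction gives period $3$: take one copy of $A$ and one of $B$, and wire all three coordinates, so that $3t=1$.

Let $r\ge3$. If $r=2^ab$ with $b\ge3$ odd, take $d=2^{a+1}$. If $r$ is a power of two, take $d=3$. In both cases $d<r$ and $d$ does not divide $r$.

Suppose that the $r$-fold clone of the market with period $d$ has a nonempty core. The core is convex and invariant under permutations of clones. So it contains a point that gives the same payoff $u_x$ to all individuals of type $x$. By Lemma \ref{welfare}, $r\sum_x u_x<r\mathcal W$. A coalition of $d$ individuals of each type can obtain $d\mathcal W>d\sum_x u_x$, a contradiction. \qed

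\subsection{Proof of Theorem \ref{frictions} and Corollary \ref{ntu}}\label{pfitu}

Lemma \ref{exist} holds under Assumption \ref{itu}. The arguments of Appendices \ref{pfi} and \ref{pfeven} keep the wages fixed and use only the demand sets, so they apply unchanged. The last statement of the theorem follows from Theorem \ref{law}.

For the corollary, take $W_e=\{w:w\le\mathbf 0\}$ and a stable outcome. All wages are nonpositive, and each contract has a position $i$ with $w_i=0$. Keep the bundles and discard the wages.

Let an individual of type $x$ hold $s$. Let $s'$ be obtained from $s$ by dropping positions and possibly adding one with zero wage. Then $w\cdot s'\ge w\cdot s$. Since $s$ is demanded, $v_x(s')\le v_x(s)$. So nobody gains by dropping positions, and every contract has a position that nobody strictly gains by taking. \qed

\end{document}
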